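\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\eps{\varepsilon}
\def\X{\mathcal{X}}
\def\F{\mathcal{F}}
\def\Sch{\mathcal{S}}
\def\g{\mathfrak{g}}
\def\h{\mathfrak{h}}
\def\kk{\mathfrak{k}}
\def\p{\mathfrak{p}}
\def\spl{\mathfrak{sl}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Lie}{Lie}

\title[Lagrangian controllability by sliding walls]{A one-particle criterion for Lagrangian controllability in contractible containers, and Stokes flows driven by sliding walls}
\author{Claude}
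\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Lagrangian controllability of an incompressible fluid in a closed container of dimension $2$ or $3$. When the container is smooth, bounded and contractible, we prove that a family of smooth stirring modes which can drive one particle from any point to any other can approximate every volume-preserving flow map, in $C^k$ on compact subsets. For the quasi-static Stokes equation, it follows for instance that two one-signed belts on disjoint arcs control the whole fluid in a disc. We also prove that tangential motions of an arbitrarily small part of the wall control the Stokes fluid in every smooth bounded connected planar container. In dimension $3$ we obtain this when the moving part contains a flat piece, or when the container is contractible and analytic.
\end{abstract}

\maketitle

\section{Introduction}
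Let $\Omega$ be a bounded connected open subset of $\R^N$, $N=2,3$, with smooth boundary and outer normal $n$. We consider a very viscous fluid filling $\Omega$ and set in motion by a wall which slides along itself:
\begin{subequations}\label{eq:stokes}
\begin{gather}
-\Delta u+\nabla p=0,\quad \Div u=0\ \text{ in }\Omega,\\
u=g\ \text{ on }\partial\Omega,\quad\text{with } g\cdot n=0. \label{eq:bc}
\end{gather}
\end{subequations}
The model is quasi-static: the control $g$ depends on time, and the particles follow the velocity $u$. Lagrangian controllability is the possibility of prescribing where the particles go.

Glass and Horsin \cite{GH16} proved that a smooth patch of such a fluid can be brought arbitrarily close to any isotopic patch of the same volume, by a control supported in a small part $\Sigma$ of the wall. Their controls are arbitrary zero-flux fields on $\Sigma$. They have infinitely many degrees of freedom, and they inject and withdraw fluid. The classical stirring devices (see e.g.\ \cite{Aref}) are closed, and have only a few fixed modes. This leads to two questions.

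\medskip
The first is to decide whether a \emph{given} family of modes controls the fluid. An obvious necessary condition is that one particle can be driven from any point to any other. This is a problem in dimension $N$, to which the Chow--Rashevskii theorem applies. Our main result is that, in a contractible container, this condition is also sufficient. It already implies that every volume-preserving flow map can be approximated on compact subsets. This holds for any family of smooth divergence-free fields tangent to the wall, with no assumption of genericity and no hypothesis on several particles or on derivatives of the flow.

The second question is whether the theorem of \cite{GH16} survives the constraint $g\cdot n=0$. Its proof does not. It rests on a Runge theorem, which is dual to unique continuation from the velocity and the whole stress on $\Sigma$ \cite{FL}, whereas tangential controls only see the shear stress. In a disc, for instance, the stream functions of the solutions of \eqref{eq:stokes} are the products of $1-|x|^2$ by harmonic functions, so that not even a nonzero constant field can be approximated on a subdisc. We nevertheless give a positive answer in dimension $2$, for every $\Omega$ and every $\Sigma$. In dimension $3$ we do so when $\Sigma$ contains a flat piece, and when $\Omega$ is contractible with a wall which is either analytic or entirely controlled.

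\medskip
Let us mention related works. Lagrangian controllability was obtained for the Euler equation in \cite{GH10,GH12}, for the Navier--Stokes equation with Navier conditions in \cite{LSZ}, and in perforated domains in \cite{HLS}. A rigid body in a Stokes fluid is controlled in \cite{Kol}, with boundary data which need not be tangential. In \cite{HLZ}, Lie brackets of oscillating potential flows produce transport in the Navier--Stokes equation with no-slip walls; this mechanism uses inertia, which is absent here. Hu \cite{Hu} constructs pairs of incompressible fields whose switching mixes scalars in a weak norm.

In geometric control theory, Agrachev and Caponigro \cite{AC} deduce controllability of diffeomorphisms from controllability of one point, when the fields may be multiplied by arbitrary functions of $x$. This is incompatible with both incompressibility and the Stokes equation. For controls depending on time only, \cite{AS,AK} work under the condition that the Lie algebra generated by the modes is dense, and this has to be checked for each system. For Stokes modes in a contractible container, we show that this density is equivalent to the usual rank condition.

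\section{Main results}
We denote by $\X$ the space of divergence-free fields in $C^\infty(\overline\Omega;\R^N)$ which are tangent to $\partial\Omega$. The flow of $X\in\X$ is written $e^{tX}$, and
\[
\phi^*X=(D\phi)^{-1}X\circ\phi,\qquad [X,Y]=(X\cdot\nabla)Y-(Y\cdot\nabla)X .
\]
Convergence in $C^\infty(\Omega)$ means uniform convergence of all derivatives on compact subsets. For $\F\subset\X$, we let $G(\F)$ be the group generated by the maps $e^{tX}$, $X\in\F$, $t\in\R$, and $\Lie(\F)$ be the Lie algebra generated by $\F$.

A \emph{wall motion} is a smooth tangent field $g$ on $\partial\Omega$. The corresponding solution $u_g$ of \eqref{eq:stokes} belongs to $\X$ and is real analytic in $\Omega$. When $\F$ consists of such fields, and for any $T>0$, the elements of $G(\F)$ are the flow maps at time $T$ produced by the controls
\[
g(t,x)=\sum_{j=1}^m a_j(t)g_j(x),\qquad u_{g_j}\in\F,
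\]
where the $a_j\in C_c^\infty(0,T)$ are supported in disjoint intervals.

\begin{definition}
A family $\F\subset\X$ \emph{steers $m$ particles} if $G(\F)$ acts transitively on the $m$-tuples of distinct points of $\Omega$.
\end{definition}

\begin{definition}
A \emph{rearrangement} is the time-one flow map of a field in $C^\infty([0,1];\X)$. A family $\F\subset\X$ is \emph{universal} if for every rearrangement $\Phi$, every compact $K\subset\Omega$, every $k\in\mathbb N$ and every $\eps>0$, there exists $\phi\in G(\F)$ such that $\|\phi-\Phi\|_{C^k(K)}\le\eps$.
\end{definition}

Our first result answers the first question.

\begin{theorem}\label{th:one}
Assume that $\Omega$ is contractible, and let $\F\subset\X$. The following properties are equivalent:
\begin{enumerate}
\item[(i)] $\F$ steers one particle;
\item[(ii)] $\F$ steers $m$ particles for every $m$;
\item[(iii)] every element of $\X$ is a limit in $C^\infty(\Omega)$ of linear combinations of fields $\phi^*X$, with $\phi\in G(\F)$ and $X\in\F$;
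\item[(iv)] $\F$ is universal.
\end{enumerate}
If the elements of $\F$ are real analytic in $\Omega$, these properties are also equivalent to each of the following:
\begin{enumerate}
\item[(v)] $\Lie(\F)$ spans $\R^N$ at every point of $\Omega$;
\item[(vi)] every element of $\X$ is a limit in $C^\infty(\Omega)$ of elements of $\Lie(\F)$.
\end{enumerate}
\end{theorem}

Thus, in a contractible container, the only obstruction to universality is a stagnation point, an invariant immersed curve or an invariant immersed surface common to all the modes. Property (vi) is a Runge theorem in which brackets of Stokes flows replace Stokes flows.

Our second result concerns closed containers controlled from a part of the wall.

\begin{theorem}\label{th:wall}
Let $\Sigma$ be a nonempty open subset of $\partial\Omega$. Assume one of the following:
\begin{enumerate}
\item[(a)] $N=2$;
\item[(b)] $N=3$, and a nonempty open subset of $\Sigma$ is contained in a plane;
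\item[(c)] $N=3$, $\Omega$ is contractible, and either $\partial\Omega$ is real analytic or $\Sigma=\partial\Omega$.
\end{enumerate}
Then the family of the $u_g$, where $g$ ranges over the wall motions supported in $\Sigma$, is universal and steers any finite number of particles.
\end{theorem}

In cases (a) and (b) the topology of $\Omega$ is arbitrary. Finally, Theorem~\ref{th:one} applies to explicit devices, whose moving parts can be as small as one wishes.

\begin{theorem}\label{th:devices}
In each of the following situations the family $\{u_{g_j}\}$ is universal.
\begin{enumerate}
\item[(a)] \emph{Two belts.} $\Omega$ is the unit disc and $g_j=a_je_\theta$, $j=1,2$, where $a_1,a_2$ are smooth, nonnegative, not identically zero, and supported in two disjoint closed arcs.
\item[(b)] \emph{Two spinning caps and a belt.} $\Omega$ is the unit ball of $\R^3$ and $g_j=a_j(d_j\cdot x)\,d_j\times x$, $j=1,2$, where $d_1,d_2$ are independent unit vectors and $a_1,a_2\in C^\infty([-1,1])$ are nonnegative and not identically zero. The third mode $g_3$ is any wall motion with $\int_{\partial\Omega}g_3\neq0$.
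\end{enumerate}
\end{theorem}

\begin{remark}
Universality implies approximate Lagrangian controllability in the sense of \cite{GH16}. Indeed, if two smooth Jordan curves or surfaces are smoothly isotopic in $\Omega$ and enclose the same volume, then a rearrangement maps the first onto the second (\cite{Kry}, see also \cite[Section 5.1]{GH16}). One cannot take $\eps=0$ in general, since Stokes flow maps are analytic in $\Omega$.
\end{remark}

\section{Proof of Theorem \ref{th:one}}
The proof has a geometric part and an analytic part. The first shows that control of one particle forces control of two particles and of the deformation gradient. It uses jets as in the theory of Lie and Cartan \cite{SS}, and a construction modelled on Molino's basic foliation \cite{Mol}. The second part turns this finite-dimensional information into density.

\subsection{The Lie algebra of the system}
Write $G=G(\F)$, and let $\overline G$ be its closure in the group of $C^\infty$ diffeomorphisms of $\overline\Omega$. Let $\g$ be the closure in $C^\infty(\overline\Omega)$ of the span of the fields $\phi^*X$, $\phi\in G$, $X\in\F$. The flow of $\phi^*X$ is $\phi^{-1}\circ e^{tX}\circ\phi\in G$. By Trotter's product formula and the continuous dependence of a flow on its generator,
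\[
G\subset H:=G(\g)\subset\overline G .
\]
The closed space $\g$ is invariant under $G$, hence under $H$. Differentiating $(e^{tX})^*Y$ at $t=0$, we see that $\g$ is a Lie algebra.

We use Sussmann's orbit theorem \cite{Sus}: the orbits of a group generated by smooth flows are connected immersed submanifolds, whose tangent spaces are spanned by the pull-backs of the generating fields under the group. The space of $m$-tuples of distinct points of $\Omega$ is connected. Hence \emph{$\F$ steers $m$ particles if and only if the evaluation $\g\to(\R^N)^m$ is onto at every such $m$-tuple}.

Until the end of Section~\ref{sec:dens}, we assume that $\F$ steers one particle. We do not assume that $\Omega$ is contractible unless we say so. When fields $Z_1,\dots,Z_m\in\g$ have been chosen, we write
\[
\tau_b=e^{b_1Z_1+\dots+b_mZ_m}\in H,\qquad b\in\R^m .
\]
Let $\g_x=\{X\in\g:X(x)=0\}$. For $k\ge1$, consider the elements of $\g$ whose derivatives of order less than $k$ vanish at $x$, and let $\p_x^k$ be the space of their Taylor terms of degree $k$. It consists of divergence-free homogeneous polynomial fields, and $\h_x:=\p^1_x$ is a subalgebra of $\spl_N(\R)$. For $\phi\in H$, the matrix $D\phi(x)$ identifies $\p^k_x$ with $\p^k_{\phi(x)}$.

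\subsection{From one particle to two}

\begin{lemma}\label{lem:inf}
One has $\p_x^k\neq0$ for all $x\in\Omega$ and $k\ge1$.
\end{lemma}

\begin{proof}
Otherwise, for some $k$, $\p_x^k=0$ at every $x$. By transitivity the $k$-jets of elements of $\g$ form a smooth vector bundle over $\Omega$, and this bundle projects injectively to the $(k-1)$-jets. Along any curve, the $(k-1)$-jet of $X\in\g$ therefore solves a linear differential equation which does not depend on $X$. Hence $\dim\g<\infty$.

The span of the functions $\det(X_1,\dots,X_N)$, $X_j\in\g$, is then finite-dimensional and nonzero. Since $H$ preserves volume, it acts on this space by composition, isometrically for the $L^2$ norm. If $(f_i)$ is an orthonormal basis, $\sum f_i^2$ is $H$-invariant, so it is a positive constant in $\Omega$. But each $f_i$ is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$, where $N$ tangent vectors are dependent. This is a contradiction.
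\end{proof}

We call a foliation \emph{invariant} if it is preserved by the local flows of $\g$. In a foliation chart, the transverse components of $X\in\g$ then depend only on the transverse variables. In particular, if $X$ is tangent to a leaf at one point, it is tangent to the whole leaf.

\begin{lemma}\label{lem:fol}
If $\h_x\ne\spl_N(\R)$, then every simply connected open set $U\subset\Omega$ containing $x$ carries an invariant foliation of dimension $1$ or $N-1$.
\end{lemma}

\begin{proof}
Suppose that $\h_x$ preserves a nondegenerate symmetric bilinear form $q$, and let $p\in\p_x^2$. Taking brackets with elements of $\g$ shows that $\partial_ep\in\h_x$ for all $e\in\R^N$. The form $q(D^2p(a,b),c)$ is thus symmetric in $(a,b)$ and antisymmetric in $(b,c)$, so it vanishes. This contradicts Lemma~\ref{lem:inf}.

The proper subalgebras of $\spl_2(\R)$ and $\spl_3(\R)$ which act irreducibly are conjugate to $\mathfrak{so}(2)$, $\mathfrak{so}(3)$ or $\mathfrak{so}(2,1)$. Hence $\h_x$ preserves a subspace $E$ with $0<\dim E<N$. By the orbit theorem, the $H$-orbit of $(x,E)$ in the Grassmann bundle has dimension $N$. It is a covering of $\Omega$, locally trivialized by maps $\tau_b$. A section over $U$ is an invariant field of subspaces. If it is a field of lines, we are done.

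Otherwise $N=3$ and we have a plane field $\ker\beta$. The zero set of $\beta\wedge d\beta$ is closed, and it is open by invariance. If it is $U$, the plane field is integrable. If it is empty, the normalization $\beta\wedge d\beta=\pm dx$ determines $\beta$ up to sign. The local flows then preserve $\beta$, and hence the line field $\ker d\beta$.
\end{proof}

The next lemma is where the topology of the container is used.

\begin{lemma}\label{lem:top}
If $\Omega$ is contractible, it carries no invariant foliation of dimension $0<r<N$, and $\g_x\ne\g_y$ whenever $x\neq y$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be an invariant foliation of $\Omega$ of dimension $0\le r<N$, where $r=0$ means the foliation by points. The space
\[
\kk_x=\{X\in\g:\ X(x)\in T_x\mathcal L\}
\]
has codimension $N-r$ in $\g$ and is constant along the leaves. Write $x\sim y$ when $\kk_x=\kk_y$. This relation is $H$-invariant. Both assertions follow if we show that its classes are single points.

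Let $W_1,\dots,W_{N-r}$ span a complement of $\kk_x$. For $y$ near $x$ and $X\in\g$, write
\[
X(y)=\sum_j a^j_X(y)W_j(y)\mod T_y\mathcal L .
\]
Then $X-\sum_ja_X^j(y)W_j\in\kk_y$. Passing to the limit in this relation shows that $\sim$ is closed in $\Omega\times\Omega$. Two points near $x$ are equivalent if and only if all the smooth functions $a_X^j$ agree at them. The common kernel of the $da^j_X(y)$ is the set of directions in which the transverse component of every $X\in\kk_y$ has zero derivative at $y$. By transitivity, its dimension $s$ does not depend on $y$.

Take $N-s$ of the $a_X^j$ with independent differentials as coordinates; the others are locally functions of these. We obtain a chart in $\R^s\times\R^{N-s}$ in which two points are equivalent exactly when their second coordinates agree. Thus the classes are submanifolds of dimension $s$, closed in $\Omega$, and their components are the leaves of an invariant foliation $\mathcal M$.

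Let $L$ be the leaf of $\mathcal M$ through $x$, or the whole class of $x$ if $s=0$ (in which case $r=0$ and $\kk_x=\g_x$). Choose $Z_1,\dots,Z_{N-s}\in\g$ spanning a complement of $T_xL$ at $x$. For a small ball $D\subset\R^{N-s}$ centred at $0$, the map
\begin{equation}\label{eq:tube}
D\times L\ni(b,y)\longmapsto\tau_b(y)
\end{equation}
is a diffeomorphism onto an open set. Indeed, it is injective because the points $\tau_b(x)$ are pairwise inequivalent. Moreover the fields $(\partial_{b_j}\tau_b)\circ\tau_b^{-1}=\int_0^1\tau_{-tb}^*Z_j\,dt$ belong to $\g$. They span a complement of the tangent space of $\tau_b(L)$ at $\tau_b(x)$, hence at every point of $\tau_b(L)$. We now examine the possible values of $s$.

\smallskip\noindent$\bullet$ \emph{Case $s=N$.} Then $\kk=\kk_x$ does not depend on $x$, so it is $H$-invariant and is an ideal. If $r=0$, then $\g_x=0$, against Lemma~\ref{lem:inf}. Otherwise $\g/\kk$ is a Lie algebra of dimension $1$ or $2$. There is thus a nonzero linear form $\lambda$ on $\g$ which vanishes on $\kk$ and on all brackets. Since $\g_x\subset\kk$, the formula $\beta(X)=\lambda(X)$ defines a smooth $1$-form on $\Omega$, and $d\beta(X,Y)=-\lambda([X,Y])=0$. Hence $\beta=df$, and $X\cdot\nabla f=1$ for some $X\in\g$. This contradicts Poincar\'e's recurrence theorem.

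\smallskip\noindent$\bullet$ \emph{Case $s=N-1$.} The connected hypersurface $L$ is closed in the simply connected set $\Omega$, so it separates $\Omega$ into two sides. The field $Z_1$ is transverse to $L$ everywhere, and points into one side $U^+$. Then $e^{Z_1}$ maps $U^+$ into itself and misses the open subset $\bigcup_{0<t<1}e^{tZ_1}(L)$ of $U^+$. This contradicts the conservation of volume.

\smallskip\noindent$\bullet$ \emph{Case $N=3$, $s=1$.} By transitivity, the leaves are all circles or all lines. If they are circles, the tubes \eqref{eq:tube} make $\Omega$ a circle bundle over a surface $S$, which is Hausdorff because the leaves are compact. The homotopy sequence gives $\pi_1(S)=0$ and $\pi_2(S)=\mathbb Z$. So $S$ is a sphere and $\Omega$ is compact, which is absurd.

If they are lines, orient $\mathcal M$, and write the volume in a tube as $J(b,t)\,db\,dt$, with $t\in\R$. On each leaf the measure $J(b,t)\,dt$ is independent of the tube up to a constant factor, and $H$ preserves these measures up to constant factors. By Fubini's theorem some leaf has finite mass, hence all do. The proportion of the mass of the leaf through $y$ which lies before $y$ is then a nonconstant $H$-invariant function of $y$. This contradicts transitivity.

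\smallskip\noindent$\bullet$ \emph{Case $s=0$.} By \eqref{eq:tube} and the closedness of $\sim$, the map $\Omega\to\Omega/\!\sim$ is the universal covering of a manifold. Let $\Gamma$ be its deck group. The flows of $\g$ descend to the quotient, so they commute with $\Gamma$. The Jacobian of $\gamma\in\Gamma$ is therefore $H$-invariant, hence constant, and it equals $\pm1$ because $\gamma(\Omega)=\Omega$. The sheets above a small ball are disjoint and have equal volumes, so $\Gamma$ is finite. A nontrivial finite group cannot act freely on a contractible manifold \cite[Proposition 2.45]{Hat}. Hence the classes are single points.
\end{proof}

\begin{proposition}\label{prop:two}
Assume either that $\Omega$ is contractible and $\F$ steers one particle, or that $\F$ steers two particles. Then
\begin{equation}\label{eq:R}
\h_x=\spl_N(\R)\quad\text{and}\quad\{X(y):X\in\g_x\}=\R^N\qquad\text{for all }x\ne y\text{ in }\Omega .
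\end{equation}
\end{proposition}

\begin{proof}
If $\F$ steers two particles, the second property holds. Applied to two points of a leaf, it excludes invariant foliations of dimension $0<r<N$ in a ball. The first property then follows from Lemma~\ref{lem:fol}.

If $\Omega$ is contractible, the first property follows from Lemmas~\ref{lem:fol} and~\ref{lem:top}. Each $\p^k_y$ is therefore invariant under $SL_N(\R)$. Let $E=\{X(y):X\in\g_x\}$. Since $\g_x$ and $\g_y$ are distinct and have the same codimension, $E\neq0$. Suppose that $E\ne\R^N$.

For each $k\ge1$ there is $p_k\in\p_y^k$ with $p_k(E)\not\subset E$. Otherwise, by invariance, every $p\in\p^k_y$ would preserve all the subspaces of dimension $\dim E$, hence all lines. Then $p(z)=c(z)z$ with $c$ homogeneous of degree $k-1$, and $0=\Div p=(N+k-1)c$, against Lemma~\ref{lem:inf}.

Let $X_k\in\g$ have leading term $p_k$ at $y$. Some nontrivial combination $X$ of $X_1,\dots,X_{N+1}$ vanishes at $x$, and we may assume that its leading term at $y$ is one of the $p_k$. Given $e\in E$, choose $Z\in\g_x$ with $Z(y)=e$. The field $(\operatorname{ad}Z)^kX$ belongs to $\g_x$, and its value at $y$ is $k!\,p_k(e)$. Thus $p_k(E)\subset E$, a contradiction.
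\end{proof}

\subsection{A density result}\label{sec:dens}

\begin{proposition}\label{prop:dens}
If \eqref{eq:R} holds, every element of $\X$ is a limit in $C^\infty(\Omega)$ of elements of $\g$.
\end{proposition}

In dimension $2$ we adapt Burnside's argument that a doubly transitive action is irreducible on functions of zero mean. In dimension $3$ the action on vector fields is not unitary. We replace that argument by commutator estimates, in the spirit of Beals' characterization of pseudodifferential operators \cite{Bea}.

\begin{proof}
{\bf Step 0. Duality.} It is enough to prove that
\begin{equation}\label{eq:goal}
\alpha\in C^\infty_c(\Omega;\R^N),\quad \int_\Omega\alpha\cdot X=0\ \ \forall X\in\g\qquad\Longrightarrow\qquad\curl\alpha=0 .
\end{equation}
Indeed, such an $\alpha$ is then a gradient in $\R^N$, so it annihilates $\X$. Now let $\alpha$ be a compactly supported distribution in $\Omega$ which annihilates $\g$. Choose $Z_1,\dots,Z_m\in\g$ spanning $\R^N$ at each point of its support, and a mollifier $\kappa_\eps$ on $\R^m$. Set
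\[
\langle\alpha_\eps,F\rangle=\int\kappa_\eps(b)\,\langle\alpha,\tau_b^*F\rangle\,db .
\]
The map $(b,x)\mapsto(\tau_b(x),x)$ is a submersion for small $b$ and $x$ near the support. Hence $F\mapsto\int\kappa_\eps(b)\,\tau_b^*F\,db$ has a smooth kernel there, and $\alpha_\eps\in C_c^\infty(\Omega;\R^N)$. As $\alpha_\eps$ annihilates $\g$, it annihilates $\X$, and so does its limit $\alpha$. The Hahn--Banach theorem then gives the proposition.

\medskip\noindent{\bf Step 1. The case $N=2$.} Every element of $\X$ has a single-valued stream function. Let $V$ be the closure in $L^2(\Omega)$ of the stream functions of elements of $\g$, constants included, and let $P$ be the orthogonal projection onto $V$. Composition with an element of $H$ is unitary and preserves $V$, so it commutes with $P$. The Schwartz kernel of $P$ is thus annihilated by $X(x)\cdot\nabla_x+X(y)\cdot\nabla_y$ for all $X\in\g$. By \eqref{eq:R}, it equals a constant $c$ off the diagonal.

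The bounded operator $Qf=Pf-c\int f$ satisfies $\langle Qf,f'\rangle=0$ whenever $f$ and $f'$ have disjoint compact supports. By approximation it commutes with multiplication by indicator functions, so it is the multiplication by $Q1=1-c|\Omega|$. Hence $P$ is a scalar on functions of zero mean. Since $V$ contains a nonconstant function, $V=L^2(\Omega)$. As $\curl\alpha$ is orthogonal to $V$, this proves \eqref{eq:goal}.

\medskip\noindent{\bf Step 2. Commutators.} From now on $N=3$. Let $V$ be the closure of $\g$ in $L^2(\Omega;\R^3)$, and $P$ the orthogonal projection onto $V$. The space $V$ consists of divergence-free fields and is invariant under pull-back by $H$. For $X\in\g$, let $\partial_X=X\cdot\nabla$ be the generator of the unitary group $W_tF=F\circ e^{tX}$. Let $\mathcal A$ be the algebra of bounded operators generated by $P$ and by the multiplications by matrices smooth on $\overline\Omega$. We claim that
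\begin{equation}\label{eq:comm}
\text{every $T\in\mathcal A$ preserves the domain of $\partial_X$, and }\ \partial_XT-T\partial_X\in\mathcal A .
\end{equation}
It suffices to treat $T=P$. Let $M_t$ be the multiplication by $De^{tX}$. Since $(e^{tX})^*=M_t^{-1}W_t$, we have $W_tV=M_tV$. So $W_tPW_{-t}$ is the orthogonal projection onto $M_tV$, that is,
\[
W_tPW_{-t}=M_tP\,(PM_t^*M_tP+1-P)^{-1}PM_t^* .
\]
The right-hand side is differentiable in operator norm. Its derivative at $t=0$ is
\[
(1-P)(DX)P+P(DX)^T(1-P),
\]
which gives \eqref{eq:comm}.

\medskip\noindent{\bf Step 3. Projected wave packets are concentrated.} We may assume that $0\in\Omega$. Choose $Z_1,Z_2,Z_3\in\g$ with $Z_j(0)=e_j$, and a linear map $A\mapsto Y_A$ from $\spl_3(\R)$ to $\g_0$ with $DY_A(0)=A$. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $0$ and be supported where the $Z_j$ are independent. We denote the Schwartz space by $\Sch$. A \emph{profile} is a real field $f\in\Sch$ with $\hat f\in C_c^\infty(\R^3\setminus\{0\})$. For $0<h\le1$ set
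\[
f_h(x)=h^{-3/2}\chi(x)f(x/h),\qquad F_h=Pf_h,\qquad U_h(z)=h^{3/2}(\chi F_h)(hz).
\]
We write $O(h^\infty)$ for a quantity which is $O(h^m)$ for all $m$. We show that
\begin{equation}\label{eq:conc}
(U_h)\text{ is bounded in }\Sch,\qquad F_h=O(h^\infty)\text{ in }C^\infty(\Omega\setminus\{0\}).
\end{equation}

Call \emph{admissible} the fields $hX$ with $X\in\g$, and the fields $Y\in\g_0$. Call a family $(K_h)$ in $L^2$ \emph{tame} if every finite product of derivatives along admissible fields, including the empty one, can be applied to it and yields a family bounded in $L^2$. By \eqref{eq:comm}, $\mathcal A$ preserves tame families. The family $h^{-3/2}a(x)\tilde f(x/h)$ is tame for $a\in C_c^\infty(\Omega)$ and $\tilde f\in\Sch$, as one sees by writing $Y\in\g_0$ in the form $\sum x_iY^i(x)$ with $Y^i$ smooth. In particular $(F_h)$ is tame.

Let $\rho=(h^2+|x|^2)^{1/2}$, and let $\Omega'$ be open and relatively compact in $\Omega$. There are finitely many admissible fields $V_j$ such that
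\[
Q:=\sum_jV_jV_j^T\ge c\rho^2\,\mathrm{Id}\quad\text{in }\Omega',
\]
with $c>0$ independent of $h$. Near $0$, take the $hZ_j$ and the $Y_A$ for $A$ in a basis, and use that $\spl_3(\R)x=\R^3$ for $x\ne0$. Away from $0$, use \eqref{eq:R} and compactness. We then have $\partial_i=\sum_jc_{ij}\partial_{V_j}$ with $c_{ij}=(Q^{-1}V_j)_i$. Since $|\partial^\beta V_j|\le C_\beta\rho^{1-|\beta|}$, we get $|\partial^\beta c_{ij}|\le C_\beta\rho^{-1-|\beta|}$. By induction, $\partial^\beta$ is a combination of products of the $\partial_{V_j}$ with coefficients $O(\rho^{-|\beta|})$. Hence every tame family satisfies
\begin{equation}\label{eq:tame}
\|\rho^{|\beta|}\partial^\beta K_h\|_{L^2(\Omega')}\le C_\beta .
\end{equation}

For each $m$, a profile can be written $f=\Delta^m\tilde f$ with $\tilde f\in\Sch$. The operator $\chi\Delta^m$ is a finite sum of operators $\partial_{Z_{j_1}}\cdots\partial_{Z_{j_l}}\circ a$, with $l\le2m$ and $a\in C_c^\infty(\Omega)$. Thus $f_h$ is a finite sum of terms
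\[
h^{2m}\,\partial_{Z_{j_1}}\cdots\partial_{Z_{j_l}}K_h,\qquad l\le 2m,\quad(K_h)\text{ tame}.
\]
Moving $P$ across the derivatives by \eqref{eq:comm}, we see that $F_h$ has the same form. Now \eqref{eq:tame} gives
\[
\|\rho^{2m+|\beta|}\partial^\beta F_h\|_{L^2(\Omega')}\le C_{m,\beta}\,h^{2m}\qquad\text{for all }m,\beta .
\]
Since $\rho(hz)=h(1+|z|^2)^{1/2}$, Sobolev's inequality yields \eqref{eq:conc}.

\medskip\noindent{\bf Step 4. Some projected wave packet is not negligible.} Suppose that $\|F_h\|_{L^2}=O(h^\infty)$ for every profile. Let $\theta\in\Sch$ be real, with $\hat\theta$ compactly supported and equal to $1$ near $0$, and let $\theta_h=h^{-3}\theta(\cdot/h)$. For $X\in\g$, the quantity $I(h)=\int\chi X_i\,\partial^\beta\theta_h$ tends to $(-1)^{|\beta|}\partial^\beta X_i(0)$. With the profile $f=\partial^\beta(\theta_{1/2}-\theta)e_i$, we have
\[
I(h/2)-I(h)=h^{-3/2-|\beta|}\langle X,f_h\rangle=h^{-3/2-|\beta|}\langle X,F_h\rangle .
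\]
Summing over $h=2^{-j}$ gives
\begin{equation}\label{eq:jets}
|\partial^\beta X(0)|\le C_\beta\|X\|_{L^2}\qquad\text{for all $X\in\g$ and all }\beta .
\end{equation}
Take $A=\operatorname{diag}(2,-1,-1)$ and $k$ with $2k-2>\|DY_A\|_\infty$. By Lemma~\ref{lem:inf} and the $SL_3(\R)$-invariance of $\p^k_0$, some $X\in\g$ has a leading term $p$ of degree $k$ at $0$ with $p(e_1)\neq0$. For $t\ge0$, the $L^2$ norm of $(e^{tY_A})^*X\in\g$ is at most $e^{t\|DY_A\|_\infty}\|X\|_{L^2}$. Its leading term is $e^{-tA}p(e^{tA}z)$, whose value at $e_1$ has norm at least $e^{(2k-2)t}|p(e_1)|$. This contradicts \eqref{eq:jets} as $t\to\infty$.

Set $\mu_h=\max|\hat U_h|$. Since $\|F_h\|_{L^2}^2=\int U_h\cdot f\le C\mu_h$, we have found a profile, an exponent $m_0$ and a sequence $h\to0$ along which $\mu_h\ge h^{m_0}$. We restrict $h$ to this sequence and set
\[
\tilde F_h=F_h/\mu_h\in V,\qquad\Psi_h=U_h/\mu_h .
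\]
By \eqref{eq:conc} and interpolation, each Schwartz seminorm of $U_h$ is $O(\mu_h^{1-\delta})$ for every $\delta>0$. Using also $\Div F_h=0$, we obtain, in $\Sch$,
\begin{equation}\label{eq:psi}
\Psi_h=O(h^{-\eps})\ \text{ for every }\eps>0,\qquad\Div\Psi_h=O(h^\infty).
\end{equation}
Choose $\xi_h$ with $|\xi_h|\ge h$, at distance at most $2h$ from a maximum point of $|\hat\Psi_h|$. By \eqref{eq:psi}, along a subsequence,
\[
\sigma_h:=\xi_h/|\xi_h|\to\sigma,\qquad\hat\Psi_h(\xi_h)\to v\in\C^3,\qquad|v|=1,\qquad\sigma\cdot v=0 .
\]

\medskip\noindent{\bf Step 5. Interaction of two wave packets.} Let $\alpha$ be as in \eqref{eq:goal} and $B=\curl\alpha$. For $X,Y\in\g$ we have $\curl(X\times Y)=-[X,Y]\in\g$. By continuity,
\begin{equation}\label{eq:quad}
\int_\Omega B\cdot(F\times F')=0\qquad\text{for all }F,F'\in V .
\end{equation}
Choose a real unit vector $w\perp\sigma$ with $v\notin\C w$, and let $\ell=\sigma\times w$, so that $\ell\cdot v\ne0$. Take unit vectors $w_h\perp\sigma_h$ tending to $w$, and define $A_h\in\spl_3(\R)$ by $A_hz=((\sigma_h\times w_h)\cdot z)\,w_h$. Set
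\[
F'_h=[Y_{A_h},\tilde F_h],\qquad\Psi_h'=[A_hz,\Psi_h],\qquad J_h(a)=B(0)\cdot\int_{\R^3}\Psi_h(z)\times\Psi'_h(z+a)\,dz .
\]
The field $F'_h$ is the derivative in $L^2$ of $(e^{tY_{A_h}})^*\tilde F_h$ at $t=0$, so it belongs to $V$. By tameness, its norm is $O(h^{-m_0})$.

Let $R=h^{-1/10}$ and $|a|\le R$. We apply \eqref{eq:quad} to $\tilde F_h$ and $\tau_{ha}^*F'_h$, where $\tau$ is built from $Z_1,Z_2,Z_3$. By \eqref{eq:conc}, the region $|x|>hR$ contributes $O(h^\infty)$. For $x=hz$ with $|z|\le R$, Taylor's formula gives
\[
B(hz)=B(0)+O(hR),\quad\tau_{ha}(hz)=h(z+a)+O(h^2R^2),\quad D\tau_{ha}(hz)=\mathrm{Id}+O(hR).
\]
It also gives $h^{3/2}F'_h(hz)=\Psi_h'(z)+O(h^{1-\eps})$ for $|z|\le3R$. With \eqref{eq:psi}, we conclude that $J_h(a)=O(h^{1-\eps}R^2)$ for every $\eps>0$, uniformly for $|a|\le R$. Moreover $J_h=O(h^{-\eps})$ in $\Sch$, so the integral of $|J_h|$ over $|a|>R$ is $O(h^\infty)$. Hence $\|J_h\|_{L^1}=O(h^{1-\eps}R^5)\to0$, and
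\[
\hat J_h(\xi_h)=B(0)\cdot\Big(\overline{\hat\Psi_h(\xi_h)}\times\hat\Psi'_h(\xi_h)\Big)\longrightarrow0 .
\]
Now $\hat\Psi'_h(\xi)=-(A_h^T\xi\cdot\nabla)\hat\Psi_h(\xi)-A_h\hat\Psi_h(\xi)$, and $A_h^T\xi_h=0$. Thus $\hat\Psi_h'(\xi_h)\to-(\ell\cdot v)w$. Since $\bar v\times w=-(\ell\cdot\bar v)\sigma$, we get $|\ell\cdot v|^2\,B(0)\cdot\sigma=0$, that is,
\[
B(0)\cdot\sigma=0 .
\]

The vector $\sigma$ does not depend on $\alpha$. For $\phi\in H$, the field $(D\phi)^T\alpha\circ\phi$ also annihilates $\g$, and its curl is $\phi^*B$. So $\sigma\cdot D\phi(0)^{-1}B(\phi(0))=0$. By \eqref{eq:R}, the pair $(\phi(0),D\phi(0))$ is arbitrary in $\Omega\times SL_3(\R)$. Hence $B=0$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Conclusion}\label{sec:concl}
Propositions~\ref{prop:two} and~\ref{prop:dens} show that (i) implies (iii). The remaining implications do not use that $\Omega$ is contractible.

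Assume (iii). The evaluation of $\g$ at $m$ distinct points has dense range, so (ii) holds, and (ii) contains (i). Given $X\in\X$, take $X_j\in\g$ tending to $X$ in $C^\infty(\Omega)$. By Gronwall's lemma, the maps $e^{X_j}\in\overline G$ tend to $e^X$ in $C^\infty(\Omega)$. Every rearrangement is a limit of finite products of such maps $e^X$, by discretization in time. This gives (iv).

Assume (iv). Then $X(a)\ne0$ for some $X\in\F$ and $a\in\Omega$. Given $x\in\Omega$ and $e\ne0$, there is a rearrangement $\Phi$ with $\Phi(x)=a$ and $D\Phi(x)e=X(a)$. Approximating $\Phi$ in $C^1$ near $x$ shows that $e$ is a limit of vectors $\phi^*X(x)$, $\phi\in G$. Hence $\g$ spans $\R^N$ at $x$, and (i) holds.

Finally, suppose that the elements of $\F$ are analytic in $\Omega$. Clearly (vi) implies (v), which implies (i) by the Chow--Rashevskii theorem. Let $\alpha$ be a compactly supported distribution in $\Omega$ annihilating $\Lie(\F)$. For $X\in\F$ and $Y\in\Lie(\F)$, the function $t\mapsto\langle\alpha,(e^{tX})^*Y\rangle$ is analytic on $\R$ and has zero Taylor series at $0$, so it vanishes. The closure of $\Lie(\F)$ in $C^\infty(\Omega)$ is therefore $G$-invariant, and (iii) implies (vi). Theorem~\ref{th:one} is proved. \qed

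\section{Proof of Theorem \ref{th:wall}}
Let $\F$ be the family in the statement. By Propositions~\ref{prop:two} and~\ref{prop:dens} and Section~\ref{sec:concl}, it is enough to steer two particles in cases (a) and (b), and one particle in case (c).

\subsection{The adjoint problem}
Given finitely many distinct points $x_j\in\Omega$ and vectors $\nu_j\in\R^N$, let $v$ solve
\begin{equation}\label{eq:adj}
-\Delta v+\nabla q=\sum_j\nu_j\delta_{x_j},\quad\Div v=0\ \text{ in }\Omega,\qquad v=0\ \text{ on }\partial\Omega .
\end{equation}
We call $x_j$ a \emph{pole} of $v$ if $\nu_j\ne0$, and we write $\omega=\curl v$. The field $v$ is a sum of Stokeslets and of a Stokes flow smooth in $\overline\Omega$. The Stokeslet with force $\nu$ at $0$ is
\[
v^0=\frac1{4\pi}\Big(-\nu\log|x|+\frac{(\nu\cdot x)x}{|x|^2}\Big)\ \text{ if }N=2,\qquad v^0=\frac1{8\pi}\Big(\frac\nu{|x|}+\frac{(\nu\cdot x)x}{|x|^3}\Big)\ \text{ if }N=3 .
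\]
On $\partial\Omega$ the vector $\partial_nv$ is tangent, and the conditions $\partial_nv=0$, $\nabla v=0$ and $\omega=0$ are equivalent. For a wall motion $g$, Green's formula gives
\[
\sum_j\nu_j\cdot u_g(x_j)=-\int_{\partial\Omega}\partial_nv\cdot g .
\]
Let $\mathcal N$ be the vector space of all solutions of problems \eqref{eq:adj} such that $\nabla v=0$ on $\Sigma$. The evaluation of $\F$ at $(x_1,\dots,x_m)$ is onto unless some nonzero element of $\mathcal N$ has all its poles among these points. The pressure on $\Sigma$ is unknown, so unique continuation is not available. We use instead a dilation argument of Rellich--Pohozaev type.

\begin{lemma}\label{lem:dil}
If $v$ has exactly one pole, then $\nabla v$ does not vanish identically on $\partial\Omega$.
\end{lemma}

\begin{proof}
Put the pole at $0$ and write $v=v^0+r$. The field $(x\cdot\nabla+N-2)v^0$ equals $-\nu/4\pi$ if $N=2$, and $0$ if $N=3$. Hence $w=(x\cdot\nabla+N-2)v$ is a Stokes flow smooth in $\overline\Omega$. If $\nabla v=0$ on $\partial\Omega$, then $w=0$ on $\partial\Omega$, and so $w\equiv0$. For $N=2$ this contradicts $w(0)=-\nu/4\pi$. For $N=3$ it says that $t\,r(tx)$ does not depend on $t$ for small $t$. Thus $r=0$ near $0$, and in $\Omega$ by analyticity. This is impossible, since $v^0\cdot\nu>0$ on $\partial\Omega$.
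\end{proof}

In case (c), every $v\in\mathcal N$ satisfies $\nabla v=0$ on the whole of $\partial\Omega$. Indeed $\partial\Omega$ is connected, and if it is analytic then $v$ is analytic up to the boundary \cite[Section 6.6]{Mor}. By Lemma~\ref{lem:dil}, $\F$ spans $\R^3$ at every point. It therefore steers one particle, which settles this case.

For the other two cases we use the following observation.

\begin{lemma}\label{lem:crit}
Assume that no element of $\mathcal N$ has exactly one pole, and that some point $x_*\in\Omega$ is a pole of no element of $\mathcal N$. Then $\F$ steers two particles.
\end{lemma}

\begin{proof}
By the first assumption, $\F$ steers one particle. Every orbit of pairs thus contains a pair $(x_*,y)$, at which the evaluation of $\F$ is onto. All these orbits are open, so there is only one.
\end{proof}

\subsection{The planar case}
We may assume that $\mathcal N\neq0$. Let $z=x_1+ix_2$. To $v\in\mathcal N$ we attach
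\[
\Pi=q-i\omega,\qquad E=\partial_z(v_1-iv_2).
\]
Away from the poles, the Stokes equation gives
\[
\partial_{\bar z}(v_1-iv_2)=-\tfrac i2\,\omega,\qquad\partial_{\bar z}\Pi=0,\qquad\partial_{\bar z}E=\tfrac14\Pi' .
\]
At a pole $x_j$, the function $\Pi$ has a simple pole with residue $\nu_j/2\pi$, where $\nu_j$ is seen as a complex number, and $E=O(|z-x_j|^{-1})$.

For $v,\tilde v\in\mathcal N$, the function $E\tilde\Pi'-\tilde E\Pi'$ is therefore holomorphic away from the poles. It is continuous up to the boundary and vanishes on $\Sigma$. Hence
\begin{equation}\label{eq:wr}
E\,\tilde\Pi'=\tilde E\,\Pi'\quad\text{in $\overline\Omega$, away from the poles.}
\end{equation}
Fix a nonzero $v\in\mathcal N$. Since $\Pi'\not\equiv0$, there is a point $x_*\in\Omega$ which is not a pole of $v$ and where $E\ne0$. If $x_*$ were a pole of some $\tilde v\in\mathcal N$, the left-hand side of \eqref{eq:wr} would be of exact order $|z-x_*|^{-2}$, while the right-hand side is $O(|z-x_*|^{-1})$. So Lemma~\ref{lem:crit} applies, unless some $v\in\mathcal N$ has exactly one pole $y_0$.

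In that last case, Lemma~\ref{lem:dil} provides an arc of $\partial\Omega$ on which $\omega\neq0$. Let $s$ be the arclength and $\zeta=dz/ds$. Differentiating the boundary condition gives $E=\frac i2\bar\zeta^2\omega$ on $\partial\Omega$. For every $\tilde v\in\mathcal N$, identity \eqref{eq:wr} becomes
\[
\omega\,\partial_s\tilde\Pi=\tilde\omega\,\partial_s\Pi\quad\text{on }\partial\Omega .
\]
The imaginary part shows that $\tilde\omega=c\,\omega$ on the arc, for a real constant $c$. Then $\tilde\Pi'=c\,\Pi'$ on the arc, hence everywhere. Comparing the poles gives $\tilde v=cv$.

Thus $\mathcal N=\R v$. The evaluation of $\F$ is onto at every pair which avoids $y_0$, and some $u_g\in\F$ does not vanish at $y_0$. Its flow moves any pair containing $y_0$ to a pair avoiding $y_0$. All the orbits of pairs are again open, which settles case (a).

\subsection{The case of a flat piece of wall}
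Choose coordinates in which an open subset $\Sigma'$ of $\Sigma$ lies in $\{x_3=0\}$, and let $v\in\mathcal N$. Away from the poles, $\omega$ is harmonic and divergence-free. On $\Sigma'$ we have $\omega=0$, hence $\partial_3\omega_3=0$. By uniqueness in the Cauchy problem for the Laplacian, $\omega_3\equiv0$.

The identity $\Delta v=-\curl\omega$ now reads $\Delta v_1=\partial_3\omega_2$ and $\Delta v_2=-\partial_3\omega_1$. So $2v_1-x_3\omega_2$ and $2v_2+x_3\omega_1$ are harmonic, with zero Cauchy data on $\Sigma'$. Consequently
\begin{equation}\label{eq:flat}
2v_1=x_3\omega_2,\qquad2v_2=-x_3\omega_1,\qquad\omega_3=0
\end{equation}
in $\overline\Omega$, away from the poles. In particular $|x_3|\,|\omega|\le2|v|$. At distance $d$ from a pole, $v=O(d^{-1})$, while $|\omega|$ is of exact order $d^{-2}$ in the directions orthogonal to the force. Hence all the poles lie in the plane $\{x_3=0\}$.

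The same inequality gives $\omega=0$ on the closure of $\partial\Omega\setminus\{x_3=0\}$. Near any other boundary point, the wall coincides with the plane. There the boundary condition and \eqref{eq:flat} give $\omega_2=\partial_3v_1=\omega_2/2$ and $\omega_1=-\partial_3v_2=\omega_1/2$. Thus $\omega=0$ on the whole of $\partial\Omega$, and by Lemma~\ref{lem:dil}, $v$ cannot have exactly one pole. Lemma~\ref{lem:crit} applies with any $x_*$ outside the plane. Theorem~\ref{th:wall} is proved. \qed

\section{Proof of Theorem \ref{th:devices}}
Write $u_j=u_{g_j}$. By Theorem~\ref{th:one}, it suffices to show that the orbit of every point is open.

\subsection{The disc}
Let $\eta_j>0$ be the harmonic extension of $a_j$. The function $\psi_j=\frac12(1-|x|^2)\eta_j$ is biharmonic, with $\psi_j=0$ and $\partial_r\psi_j=-a_j$ on the circle. Hence $u_j=(\partial_2\psi_j,-\partial_1\psi_j)$. Fix $x\in\Omega$, and set $c=\eta_2(x)/\eta_1(x)$ and $\eta=\eta_2-c\eta_1$.

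The gradient of $\eta$ does not vanish on $\{\eta=0\}$, by the classical argument of Rad\'o and Kneser. Indeed, after a M\"obius transformation, we may assume that such a critical point is $0$. The boundary values of $\eta$ are then orthogonal to all affine functions. This is impossible, since some affine function is negative on the first arc and positive on the second.

The component $\gamma$ of $\{\eta=0\}$ through $x$ is thus a regular curve, closed in $\Omega$. By the maximum principle it is not compact, so it approaches the wall. The field $u_2-cu_1$ is tangent to $\gamma$ and does not vanish on it, so the orbit of $x$ contains $\gamma$. If this orbit had dimension $1$, then $\psi_1$ would be constant on it, because $u_1$ is tangent to it. But $\psi_1(x)>0$ and $\psi_1$ vanishes on the wall. The orbit is therefore open.

\subsection{The ball}
For $j=1,2$, let $(\varrho,\theta,z)$ be cylindrical coordinates with axis $d_j$. For a function $w(\varrho,z)$,
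\[
\Delta(w\,d_j\times x)=\big(\partial_\varrho^2w+3\varrho^{-1}\partial_\varrho w+\partial_z^2w\big)\,d_j\times x .
\]
It follows that $u_j=w_j\,d_j\times x$, where $w_j$ is the harmonic extension of $a_j(z)$ to the unit ball of $\R^4\times\R$. In particular $w_j>0$ in $\Omega$. Every orbit is thus invariant under the rotations about $d_1$ and $d_2$, and these generate $SO(3)$.

The components of $u_3$ are biharmonic, so the mean of $u_3$ on $\{|x|=r\}$ has the form $u_3(0)+cr^2$. Its mean over the ball is zero, because $u_3\in\X$. Therefore
\[
u_3(0)=-\frac3{8\pi}\int_{\partial\Omega}g_3\neq0 .
\]
The function $x\cdot u_3$ is biharmonic and vanishes on $\partial\Omega$, so it equals $(1-|x|^2)\eta$ with $\eta$ harmonic. Since $\nabla\eta(0)=u_3(0)\ne0$, the function $\eta$ does not vanish identically on any sphere $\{|x|=r\}$. Thus $u_3$ is transverse to each of these spheres somewhere, and the orbit of every $x\ne0$ is open. As $u_3(0)\ne0$, the origin lies in one of these orbits. Theorem~\ref{th:devices} is proved. \qed

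\section{A final remark}
The topology, the dimension and the incompressibility all matter in Theorem~\ref{th:one}. In an annulus or a spherical shell centred at $0$, the odd elements of $\X$ steer one particle, but antipodal particles remain antipodal. In the ball of $\R^4$, the compactly supported Hamiltonian fields steer any number of particles, but their flows only approximate symplectic maps. In the disc, the M\"obius group is transitive and finite-dimensional; it does not preserve area.

We do not know whether the restrictions of Theorem~\ref{th:wall} in dimension $3$ are needed. For a contractible container, Theorem~\ref{th:one} reduces this question to a linear one: can all the Stokes flows driven tangentially from $\Sigma$ share a stagnation point, an invariant curve or an invariant surface?

\begin{thebibliography}{99}
\bibitem{AC} A. Agrachev, M. Caponigro, Controllability on the group of diffeomorphisms, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009).
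\bibitem{AK} A. Agrachev, B. Kazandjian, Approximate controllability on the group of volume-preserving diffeomorphisms, arXiv:2601.16939.
\bibitem{AS} A. Agrachev, A. Sarychev, Control on the manifolds of mappings with a view to the deep learning, arXiv:2008.12702.
\bibitem{Aref} H. Aref, Stirring by chaotic advection, \emph{J. Fluid Mech.} 143 (1984).
\bibitem{Bea} R. Beals, Characterization of pseudodifferential operators and applications, \emph{Duke Math. J.} 44 (1977).
\bibitem{FL} C. Fabre, G. Lebeau, Prolongement unique des solutions de l'\'equation de Stokes, \emph{Comm. Partial Differential Equations} 21 (1996).
\bibitem{GH10} O. Glass, T. Horsin, Approximate Lagrangian controllability for the 2-D Euler equation. Application to the control of the shape of vortex patches, \emph{J. Math. Pures Appl.} 93 (2010).
\bibitem{GH12} O. Glass, T. Horsin, Prescribing the motion of a set of particles in a 3D perfect fluid, arXiv:1108.5019.
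\bibitem{GH16} O. Glass, T. Horsin, Lagrangian controllability at low Reynolds number, arXiv:1602.03045.
\bibitem{Hat} A. Hatcher, \emph{Algebraic topology}, Cambridge University Press, 2002.
\bibitem{HLS} M. Higaki, J. Liao, F. Sueur, Lagrangian controllability in perforated domains, arXiv:2509.14913.
\bibitem{Hu} W. Hu, Approximate mixing controllability by switching between two incompressible flows on general domains, arXiv:2612.19527.
\bibitem{HLZ} F. Huang, Z. Liu, Y. Zhuo, Global controllability of the Navier--Stokes equations with no-slip walls, arXiv:2612.21185.
\bibitem{Kol} J. J. Kolumb\'an, Remote trajectory tracking of a rigid body in an incompressible fluid at low Reynolds number, arXiv:2202.13709.
\bibitem{Kry} A. B. Krygin, Continuation of diffeomorphisms preserving volume, \emph{Funct. Anal. Appl.} 5 (1971).
\bibitem{LSZ} J. Liao, F. Sueur, P. Zhang, Smooth controllability of the Navier--Stokes equation with Navier conditions. Application to Lagrangian controllability, arXiv:2004.04358.
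\bibitem{Mol} P. Molino, \emph{Riemannian foliations}, Birkh\"auser, 1988.
\bibitem{Mor} C. B. Morrey, \emph{Multiple integrals in the calculus of variations}, Springer, 1966.
\bibitem{SS} I. M. Singer, S. Sternberg, The infinite groups of Lie and Cartan, I, \emph{J. Analyse Math.} 15 (1965).
\bibitem{Sus} H. J. Sussmann, Orbits of families of vector fields and integrability of distributions, \emph{Trans. Amer. Math. Soc.} 180 (1973).
\end{thebibliography}

\end{document}
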